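# ALGORITHMS FOR MINIMIZATION PROBLEMS WITH AN UNBOUNDED OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem

$$\min_{x\in F(S)\cap\Omega}\ \frac{\mu}{2}\|B^{1/2}x\|^2+\frac12\|x\|^2,$$

where $S$ is nonexpansive and $\Omega$ is the solution set of a monotone equilibrium problem with an inverse-strongly monotone term. Yao, Liou and Yao gave an implicit and an explicit algorithm for bounded $B$. We replace $I+\mu B$ by Yosida approximations whose parameters tend to zero and dominate the steps. Both algorithms then converge strongly for every nonnegative self-adjoint $B$, provided the objective is finite at one feasible point. Under the same proviso, they converge for every lower semicontinuous strongly convex objective.

For a linear maximal monotone $B$, not necessarily symmetric, they converge for all constraint sets meeting $D(B)$ if and only if $I+\mu B$ is sectorial. In that case suitable steps give convergence in the energy norm and residuals $o(n^{-1/2})$. For nonlinear maximal strongly monotone operators we characterize convergence of the implicit algorithm, and of the explicit one with slowly varying steps.

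**Key Words and Phrases:** Nonexpansive mapping, equilibrium problem, minimization problem, unbounded operator, sectorial operator, Yosida approximation.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 49J40, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The mapping $S:C\to C$ is nonexpansive, with fixed point set $F(S)$. The mapping $A:C\to H$ is $\theta$-inverse-strongly monotone for some $\theta>0$:

$$\langle Ax-Ay,x-y\rangle\ge\theta\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

Given a bifunction $F:C\times C\to\mathbb R$, we write $\Omega$ for the set of $z\in C$ with

$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

This is an equilibrium problem in the sense of Blum and Oettli [3]. We put $K=F(S)\cap\Omega$.

Xu [21] minimized bounded quadratic forms over fixed point sets, and Yamada [22] treated Lipschitz strongly monotone operators. Suzuki [20] showed that averaging removes the need for regularity of the steps in Halpern's iteration. For a bounded, self-adjoint, strongly positive $B$, Yao, Liou and Yao [24] studied the iteration

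$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\big[(I-\alpha_n(I+\mu B))ST_r(x_n-rAx_n)\big]\tag{1.2}$$

and an implicit counterpart. Here $T_r$ is the resolvent of $F$, $0<r<2\theta$, and $\alpha_n,\beta_n\in[0,1]$ satisfy

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

For $K\neq\emptyset$, they proved strong convergence to the minimizer of $\frac\mu2\langle Bx,x\rangle+\frac12\|x\|^2$ over $K$.

Boundedness of $B$ excludes differential operators, and several works allow less regular objectives. Yamada, Yukawa and Yamagishi [23] and Sabach and Shtern [19] minimize a fixed Moreau envelope in place of a nonsmooth objective. Maingé [15] uses subgradients that are bounded on bounded sets. Merchav and Sabach [17] treat real-valued objectives on $\mathbb R^n$. In the proximal schemes of Chbani and Riahi [9], the upper bifunction is finite on the whole underlying closed convex set.

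The closest results for a general maximal monotone operator $M$ are the penalty schemes of Attouch, Czarnecki and Peypouquet [1] and of Boţ and Csetnek [6]. They solve

$$0\in Mx+N_Kx,\tag{1.3}$$

where $N_K$ is the normal cone. They assume that $M+N_K$ is maximal and has a zero, and they impose a summability condition tied to the geometry of the constraint. Geometric conditions of this kind also underlie the recent Hilbert space convergence theorems in [4, 5], where strong convexity is not required. For unbounded $B$, however, (1.3) can be unsolvable even in a one-dimensional obstacle problem (Example 3.9).

We keep the scheme (1.2) and the conditions (C1), (C2). We replace $I+\mu B$ by Yosida approximations of a maximal strongly monotone operator $M$, with parameters $\varepsilon_n\to0$, $\varepsilon_n\ge\alpha_n$. We prove the following.

1. The algorithms converge strongly whenever (1.3) has a generalized solution (Theorems 3.2 and 3.3). This covers every lower semicontinuous strongly convex objective that is finite somewhere on $K$, with no constraint qualification or error bound (Theorem 3.4).
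2. For linear maximal monotone $B$ and $\mu>0$, convergence for all $K$ meeting $D(B)$ is *equivalent* to sectoriality of $M=I+\mu B$ (Theorem 3.7). In the sectorial case, regular steps also give convergence in the energy norm and a residual rate (Theorem 3.5).
3. For nonlinear $M$, an intrinsic condition characterizes convergence for all $K$ meeting $D(M)$. This concerns the implicit algorithm and the explicit one with slowly varying steps (Theorem 3.8).

## 2. Preliminaries

We call $(C,S,F,A,r)$ a *constraint system* if $C,S,A$ are as above, $0<r<2\theta$, $K\ne\emptyset$, and the following hold for all $x,y,z\in C$:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

These are standing assumptions. The metric projection onto $C$ is denoted by $P_C$.

**Lemma 2.1.** ([11]) *For each $x\in H$ there is exactly one $T_rx\in C$ with*
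$$F(T_rx,y)+\tfrac1r\langle y-T_rx,T_rx-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_r$ is firmly nonexpansive.*

Put $U=T_r(I-rA)$, $T=SU$ and $\nu=1-r/(2\theta)>0$. By definition, $F(U)=\Omega$. The next lemma is standard.

**Lemma 2.2.** *The mapping $T$ is nonexpansive, $F(T)=K$, and*
$$\|Tx-v\|^2\le\|x-v\|^2-\nu\|x-Ux\|^2,\quad\forall x\in C,\ v\in K.\tag{2.1}$$

*Proof.* For $x,v\in C$, let $e=(x-Ux)-(v-Uv)$ and $d=Ax-Av$. Firm nonexpansiveness gives
$$\begin{aligned}\|Ux-Uv\|^2&\le\|x-v-rd\|^2-\|e-rd\|^2\\&\le\|x-v\|^2-2r\theta\|d\|^2+2r\langle e,d\rangle-\|e\|^2\le\|x-v\|^2-\nu\|e\|^2.\end{aligned}$$
This proves nonexpansiveness and (2.1). If $Tx=x$, then (2.1) gives $Ux=x$, and hence $Sx=x$. The reverse inclusion is clear. □

In particular, $K$ is closed and convex.

**Lemma 2.3.** (Demiclosedness, see [2]) *If $x_n\in C$, $x_n\rightharpoonup v$ and $x_n-Tx_n\to0$, then $v\in K$.*

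**Lemma 2.4.** (cf. [21]) *Suppose that real sequences satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$ and $\gamma_n\in[0,1]$ for large $n$, and that $\sum\gamma_n=\infty$. Then $\limsup s_n\le\limsup\delta_n$.*

Indeed, for $c>\limsup\delta_n$ we eventually have $(s_{n+1}-c)_+\le(1-\gamma_n)(s_n-c)_+$.

From now on $M:H\rightrightarrows H$ is maximal monotone and $\sigma$-strongly monotone, with $\sigma>0$. We identify $M$ with its graph. For $\varepsilon>0$ put
$$J_\varepsilon=(I+\varepsilon M)^{-1},\qquad M_\varepsilon=(I-J_\varepsilon)/\varepsilon.$$
We use the following facts from [2].

- $J_\varepsilon$ is defined on all of $H$ (Minty's theorem), it is $(1+\sigma\varepsilon)^{-1}$-Lipschitz, and $(J_\varepsilon u,M_\varepsilon u)\in M$.
- If $L$ is closed and convex and $D(M)\cap\operatorname{int}L\ne\emptyset$, then $M+N_L$ is maximal monotone (Rockafellar's theorem). Being strongly monotone, it has a zero.

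**Definition 2.5.** A point $x^*\in K$ is a *generalized solution* of (1.3) if for every $\eta>0$ there are $z\in K$ and $p\in H$ such that $\|z-x^*\|\le\eta$ and
$$\langle y^*-p,y-z\rangle\ge-\eta,\quad\forall(y,y^*)\in M,\tag{2.2}$$
$$\langle p,v-z\rangle\ge-\eta(1+\|v-z\|),\quad\forall v\in K.\tag{2.3}$$

This slightly relaxes the notion of a zero of the extended sum of Revalski and Théra [18]. The next proof uses the averaging idea behind the transportation formula of [7].

**Lemma 2.6.** *If (2.2) holds, then*
$$\langle y^*-p,y-z\rangle\ge\tfrac\sigma4\|y-z\|^2-2\eta,\quad\forall(y,y^*)\in M.$$

*Proof.* Let $m=(y+z)/2$ and $m^*=(y^*+p)/2$. Minty's theorem provides $(w,w^*)\in M$ with $w^*-m^*=-\frac\sigma2(w-m)$. Then
$$\begin{aligned}\tfrac12\langle y^*-p,y-z\rangle&=\langle w^*-y^*,w-y\rangle+\langle w^*-p,w-z\rangle-2\langle w^*-m^*,w-m\rangle\\&\ge\sigma\|w-y\|^2-\eta+\sigma\|w-m\|^2\ge\tfrac\sigma8\|y-z\|^2-\eta.\qquad\square\end{aligned}$$

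Next we describe the linear case. Let $B:D(B)\subset H\to H$ be linear and maximal monotone, that is, $\langle Bx,x\rangle\ge0$ on $D(B)$ and $I+B$ is onto. For $\mu>0$ and $u,v\in D(B)$ put
$$G=I+\mu B,\qquad a(u,v)=\langle Gu,v\rangle,\qquad |u|=a(u,u)^{1/2}\ge\|u\|.$$
Then $G$ is maximal monotone and $1$-strongly monotone. We call $G$ *sectorial* (cf. [13]) if, for some $\kappa$,
$$|a(u,v)|\le\kappa|u||v|,\quad\forall u,v\in D(B).$$

In this case $a$ extends to the completion $V$ of $(D(B),|\cdot|)$, which is a Hilbert space. The natural map $\iota:V\to H$ satisfies $a(u,v)=\langle Gu,\iota v\rangle$ for $u\in D(B)$. By density, $\iota v=0$ implies $a(v,v)=0$, so we regard $V$ as a subspace of $H$. We call $|\cdot|$ the *energy norm*.

If $K\cap V\ne\emptyset$, the Lions–Stampacchia theorem for bounded coercive forms [14] gives a unique point with
$$x^*\in K\cap V,\qquad a(x^*,v-x^*)\ge0,\quad\forall v\in K\cap V.\tag{2.4}$$
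If $B$ is self-adjoint and nonnegative, then $G$ is sectorial with $\kappa=1$ and $V=D(B^{1/2})$. In that case $x^*$ solves
$$\min_{x\in K\cap V}\ \frac\mu2\|B^{1/2}x\|^2+\frac12\|x\|^2.\tag{2.5}$$

**Lemma 2.7.** *The point $x^*$ is a generalized solution in each of the following cases:*

- *(a) $0\in Mx^*+N_Kx^*$;*
- *(b) $M=\partial g$, where $g:H\to(-\infty,\infty]$ is lower semicontinuous, strongly convex and finite somewhere on $K$, and $x^*$ minimizes $g$ over $K$;*
- *(c) $M=G$ is sectorial and $x^*$ solves (2.4).*

*Proof.* In case (a), take $z=x^*$ and $p\in Mx^*\cap(-N_Kx^*)$.

In case (b), put $\psi=g-g(x^*)$. In case (c), put
$$\psi(y)=a(y,y-x^*)=|y-x^*|^2+a(x^*,y-x^*)\quad(y\in V),\tag{2.6}$$
and $\psi=\infty$ outside $V$. The sublevel sets of (2.6) are weakly compact in $V$, hence closed in $H$. Thus in both cases $\psi$ is proper, convex and lower semicontinuous on $H$, and
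$$\psi(x^*)=0,\qquad\psi\ge0\text{ on }K,\qquad\psi(y)\le\langle y^*,y-x^*\rangle\quad\forall(y,y^*)\in M.\tag{2.7}$$

The Hiriart-Urruty–Phelps formula [12] states that, for proper lower semicontinuous convex $f_1,f_2$ finite at $x$,
$$\partial(f_1+f_2)(x)=\bigcap_{\eta>0}\overline{\partial_\eta f_1(x)+\partial_\eta f_2(x)},$$
where $\partial_\eta$ is the $\eta$-subdifferential. Apply it at $x^*$ to $\psi$ and the indicator function of $K$. We obtain $p,q$ with $\|p+q\|\le\eta$ such that $\psi\ge\langle p,\cdot-x^*\rangle-\eta$ on $H$ and $\langle q,\cdot-x^*\rangle\le\eta$ on $K$. Hence (2.2) and (2.3) hold with $z=x^*$. □

## 3. Main results

The implicit algorithm is
$$\xi_t=P_C\big[(I-tM_t)ST_r(\xi_t-rA\xi_t)\big],\quad t>0.\tag{3.1}$$
Since $I-tM_t=J_t$, the right-hand side is a contraction of $C$ in the variable $\xi_t$. Thus $\xi_t$ exists and is unique.

The explicit algorithm starts from any $x_0\in C$ and reads
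$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\big[(I-\alpha_nM_{\varepsilon_n})ST_r(x_n-rAx_n)\big].\tag{3.2}$$
For the new parameters we assume one of the following:

- (C3) $\varepsilon_n>0$, $\varepsilon_n\ge\alpha_n$ and $\varepsilon_n\to0$;
- (C3′) $M:H\to H$ is Lipschitz and $\varepsilon_n\equiv0$, where $J_0=I$ and $M_0=M$.

The second alternative is included so that (3.2) contains (1.2). We write
$$\lambda_n=1-\beta_n,\quad u_n=Tx_n,\quad y_n=J_{\varepsilon_n}u_n,\quad y_n^*=M_{\varepsilon_n}u_n,\quad w_n=P_C(u_n-\alpha_ny_n^*).$$
Since $u_n=y_n+\varepsilon_ny_n^*$, expanding the square and using (2.1) gives, for all $v\in K$,
$$\|w_n-v\|^2\le\|x_n-v\|^2-\nu\|x_n-Ux_n\|^2-2\alpha_n\langle y_n^*,y_n-v\rangle-\alpha_n(2\varepsilon_n-\alpha_n)\|y_n^*\|^2.\tag{3.3}$$

Inequality (3.3) and the next lemma hold for an arbitrary sequence $\{x_n\}\subset C$. The vectors $y_n^*$ may be unbounded. In the spirit of Maingé [15], we establish asymptotic feasibility only along indices at which the desired descent fails.

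**Lemma 3.1.** *Let $x^*$ be a generalized solution, let $0\le\alpha_n\to0$, and assume (C3) or (C3′). Let $\{x_n\}\subset C$, $b\in(0,1]$ and $\delta>0$. Then there is $z\in K$ with $\|z-x^*\|\le\delta$ such that, for all large $n$,*
$$\|w_n-z\|^2\le\Big(1-\frac{\sigma\alpha_n}{16}\Big)\|x_n-z\|^2+b\|x_n-w_n\|^2+\delta\alpha_n.$$

*Proof.* Choose $\eta>0$ with $8\eta+16\eta^2/\sigma\le\delta$, and take $z,p$ from Definition 2.5. Put $\tau_n=\varepsilon_n$ under (C3), and $\tau_n=\alpha_n+1/(n+1)$ under (C3′). Then $0<\tau_n\to0$ and $\tau_n\ge\max\{\alpha_n,\varepsilon_n\}$. For large $n$,
$$-(2\varepsilon_n-\alpha_n)\|y_n^*\|^2\le-\tau_n\|y_n^*\|^2+\tfrac\sigma4\|y_n-z\|^2+\eta.\tag{3.4}$$
This is immediate under (C3). Under (C3′) it follows from $\|y_n^*\|\le\|Mz\|+\operatorname{Lip}(M)\|y_n-z\|$.

Set $d_n=\|x_n-w_n\|+\tau_n\|y_n^*\|$. Since $u_n\in C$, we have $\|w_n-u_n\|\le\alpha_n\|y_n^*\|$. Therefore
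$$\|x_n-Tx_n\|\le d_n,\qquad\|x_n-y_n\|\le2d_n.$$
Moreover,
$$b\|x_n-w_n\|^2+\alpha_n\tau_n\|y_n^*\|^2\ge\frac{\alpha_nb}{2\tau_n}d_n^2.$$
Combining this with (3.3), (3.4) and Lemma 2.6, we get
$$\|w_n-z\|^2-\|x_n-z\|^2-b\|x_n-w_n\|^2\le-\alpha_n\Big[2\langle p,y_n-z\rangle+\frac\sigma4\|y_n-z\|^2+\frac{b\,d_n^2}{2\tau_n}-5\eta\Big].$$
Because $\|y_n-z\|^2\ge\frac12\|x_n-z\|^2-4d_n^2$, the bracket is at least $\frac\sigma{16}\|x_n-z\|^2-5\eta+Q_n+R_n$, where
$$Q_n=\frac\sigma{16}\|x_n-z\|^2+2\langle p,x_n-z\rangle,\qquad R_n=\Big(\frac b{2\tau_n}-\sigma\Big)d_n^2-4\|p\|d_n.$$
It remains to show that $Q_n+R_n\ge-3\eta-16\eta^2/\sigma$ for large $n$.

Suppose that this fails along a subsequence. The sequence $Q_n$ is bounded below and $\liminf R_n\ge0$. Hence both are bounded above along the subsequence, which forces $x_n$ to be bounded and $d_n\to0$ there. By Lemma 2.3, a further subsequence converges weakly to some $v\in K$. Along it, (2.3) gives
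$$\liminf(Q_n+R_n)\ge\frac\sigma{16}\|v-z\|^2-2\eta(1+\|v-z\|)\ge-2\eta-\frac{16\eta^2}\sigma,$$
a contradiction. □

**Theorem 3.2.** *If (1.3) has a generalized solution $x^*$, then the net (3.1) converges strongly to $x^*$ as $t\to0$. In particular, $x^*$ is unique.*

*Proof.* Let $t_n\to0$. Apply Lemma 3.1 with $\alpha_n=\varepsilon_n=t_n$ and $x_n=\xi_{t_n}$. Then $w_n=x_n$, so $\|\xi_{t_n}-z\|^2\le16\delta/\sigma$ for large $n$. Thus $\limsup\|\xi_{t_n}-x^*\|\le\delta+4\sqrt{\delta/\sigma}$ for every $\delta>0$. □

We turn to the explicit algorithm.

**Theorem 3.3.** *Suppose that (1.3) has a generalized solution $x^*$. Assume (C1), (C2), and either (C3) or (C3′). Then the sequence (3.2) and the sequence $\{y_n\}$ converge strongly to $x^*$.*

*Proof.* For every $z\in H$,
$$\|x_{n+1}-z\|^2=\beta_n\|x_n-z\|^2+\lambda_n\|w_n-z\|^2-\beta_n\lambda_n\|x_n-w_n\|^2.\tag{3.5}$$
Fix $\delta>0$ and $0<b<\liminf\beta_n$, and take $z$ from Lemma 3.1. For large $n$ we obtain
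$$\|x_{n+1}-z\|^2\le\Big(1-\frac{\sigma\lambda_n\alpha_n}{16}\Big)\|x_n-z\|^2+\delta\lambda_n\alpha_n.$$
Lemma 2.4 yields $\limsup\|x_n-x^*\|\le\delta+4\sqrt{\delta/\sigma}$. Hence $x_n\to x^*$, and so $u_n\to x^*$.

Now let $z,p,\eta$ be as in Definition 2.5. Inserting $(J_\varepsilon z,M_\varepsilon z)$ in (2.2) gives
$$\|z-J_\varepsilon z\|^2\le\varepsilon\big(\|p\|\|z-J_\varepsilon z\|+\eta\big).$$
Thus $J_\varepsilon z\to z$ as $\varepsilon\to0$. Since $J_\varepsilon$ is nonexpansive, $\limsup\|y_n-x^*\|\le2\eta$, and $\eta$ is arbitrary. □

To control objective values under the same conditions, define the averages
$$\bar y_0=y_0,\qquad\bar y_{n+1}=(1-\lambda_n\alpha_n)\bar y_n+\lambda_n\alpha_ny_n.$$

**Theorem 3.4.** *Let $g:H\to(-\infty,\infty]$ be lower semicontinuous, strongly convex and finite at some point of $K$. Let $M=\partial g$, and assume (C1)–(C3). Then $\xi_t$, $x_n$ and $\bar y_n$ converge strongly to the minimizer $x^*$ of $g$ over $K$, and $g(\bar y_n)\to g(x^*)$.*

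*Proof.* Lemma 2.7 and Theorems 3.2 and 3.3 give the convergence of $\xi_t$, $x_n$ and $y_n$. Lemma 2.4 then gives $\bar y_n\to x^*$.

Let $\psi$ be as in (2.7), and put $s_n=\|x_n-x^*\|^2$ and $\gamma_n=\lambda_n\alpha_n$. By (3.3) and (3.5), $s_{n+1}\le s_n-2\gamma_n\psi(y_n)$. Convexity of $\psi$ therefore gives
$$s_{n+1}+2\psi(\bar y_{n+1})\le(1-\gamma_n)\big(s_n+2\psi(\bar y_n)\big)+\gamma_ns_n.$$
Lemma 2.4 shows that $\limsup\psi(\bar y_n)\le0$. Lower semicontinuity gives $\psi(\bar y_n)\to0$. □

The next theorem applies in particular to problem (2.5), for every nonnegative self-adjoint $B$.

**Theorem 3.5.** *Let $B$ be linear and maximal monotone, let $\mu>0$, and let $M=I+\mu B$ be sectorial. Suppose that $K\cap V\ne\emptyset$, let $x^*$ solve (2.4), and assume (C1)–(C3).*

*(i) We have $\xi_t\to x^*$ and $x_n\to x^*$ in $H$, and $|\bar y_n-x^*|\to0$.*

*(ii) Suppose also that $\varepsilon_n=\alpha_n$ and*
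$$\liminf_{n\to\infty}\Big(1-\beta_n-2\Big|\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big|\Big)>0.\tag{3.6}$$
*Then $|y_n-x^*|\to0$ and*
$$\|x_n-Sx_n\|+\|x_n-T_r(x_n-rAx_n)\|=o(\sqrt{\alpha_n}).$$

For example, $\beta_n=1/2$ and $\alpha_n=5/(n+5)$ give the rate $o(n^{-1/2})$.

*Proof.* Let $\psi$ be given by (2.6). There are three steps.

(1) If $v_n\to x^*$ in $H$ and $\limsup\psi(v_n)\le0$, then $|v_n-x^*|\to0$. This implies (i).

(2) Under the assumptions of (ii), $\|x_n-w_n\|=O(\alpha_n)$.

(3) The conclusions of (ii) hold.

*Proof of (1).* Sectoriality gives
$$2\psi(v)\ge|v|^2-\kappa^2|x^*|^2,\quad\forall v\in V.\tag{3.7}$$
Thus $v_n$ is eventually bounded in $V$, and so $v_n\rightharpoonup x^*$ in $V$. Then $a(x^*,v_n-x^*)\to0$, and (2.6) gives $|v_n-x^*|\to0$.

Convergence in $H$ in (i) follows from Lemma 2.7 and Theorems 3.2 and 3.3. The argument for the averages in Theorem 3.4 uses only (2.7) and the convexity and lower semicontinuity of $\psi$. We may therefore take $v_n=\bar y_n$.

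*Proof of (2).* Put $\rho_n=\|x_n-w_n\|$, $q_n=\rho_n/\alpha_n$ and $e_n=\|x_n-x^*\|$. By (3.3),
$$2\alpha_n\psi(y_n)+\|u_n-y_n\|^2+\nu\|x_n-Ux_n\|^2\le e_n^2-\|w_n-x^*\|^2\le2\rho_ne_n.\tag{3.8}$$
Together with (3.7), this gives
$$|y_n|^2\le\kappa^2|x^*|^2+2q_ne_n.\tag{3.9}$$

Let $h=y_{n+1}-y_n$ and $\Delta_n=\alpha_{n+1}-\alpha_n$. Then
$$u_{n+1}-u_n=h+\alpha_{n+1}Gh+\Delta_nGy_n,\qquad\|u_{n+1}-u_n\|\le\lambda_n\rho_n.$$
Taking the inner product with $2h$ and using Young's inequality twice, we find
$$\|h\|^2+2\alpha_{n+1}|h|^2\le\lambda_n^2\rho_n^2+2\kappa|\Delta_n||y_n||h|\le\lambda_n^2\rho_n^2+\alpha_{n+1}|h|^2+\frac{\kappa^2\Delta_n^2|y_n|^2}{\alpha_{n+1}}.$$
Since $x_{n+1}-w_n=\beta_n(x_n-w_n)$ and $w_n=P_Cy_n$, we have $\rho_{n+1}\le\beta_n\rho_n+\|h\|$. Using $|h|\ge\|h\|$, we obtain for large $n$
$$\rho_{n+1}^2\le\beta_n\rho_n^2+\frac{\|h\|^2}{\lambda_n}\le\Big(1-\frac{\lambda_n\alpha_{n+1}}{1+\alpha_{n+1}}\Big)\rho_n^2+\frac{\kappa^2\Delta_n^2|y_n|^2}{\lambda_n\alpha_{n+1}}.$$

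Put $\zeta_n=|1/\alpha_{n+1}-1/\alpha_n|$, which is bounded by (3.6). Then $|\alpha_n/\alpha_{n+1}-1|=\zeta_n\alpha_n$ and $\Delta_n^2/\alpha_{n+1}^3=O(\alpha_n)$. Dividing by $\alpha_{n+1}^2$ and using (3.9) gives
$$q_{n+1}^2\le\big(1-(\lambda_n-2\zeta_n+o(1))\alpha_n\big)q_n^2+O(\alpha_n)(1+q_n).$$
By (3.6) and Young's inequality, there are $c,c'>0$ with $q_{n+1}^2\le(1-c\alpha_n)q_n^2+c'\alpha_n$ for large $n$. Hence $q_n$ is bounded.

*Proof of (3).* Since $e_n\to0$, the right-hand side of (3.8) is $o(\alpha_n)$. Thus $\limsup\psi(y_n)\le0$, and step (1) gives $|y_n-x^*|\to0$. In particular $\psi(y_n)\to0$. Returning to (3.8), we see that $\|u_n-y_n\|$ and $\|x_n-Ux_n\|$ are $o(\sqrt{\alpha_n})$. Finally,
$$\|x_n-Sx_n\|\le\rho_n+\|u_n-y_n\|+\|x_n-Ux_n\|.\qquad\square$$

We now determine how far these results extend. Call a sequence $(y_k,y_k^*)\in M$, $k\ge1$, *nested* if there are $z\in D(M)$ and positive numbers $\eta_k\to0$ such that
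$$\langle y_k^*,v-y_k\rangle\ge-\eta_k\quad\text{for all }v\in\{z,y_{k+1},y_{k+2},\dots\}.\tag{3.10}$$
Call it *exactly nested* if all the inner products in (3.10) vanish. In what follows, $y_k$ refers to such a sequence and not to the iteration.

**Lemma 3.6.** *Let $(y_k,y_k^*)$ be nested, let (C1)–(C3) hold, and let $x_0\in H$. Take $C=H$, $F=0$ and $A=0$. Then there are a nonexpansive $S$ with $F(S)\cap D(M)\ne\emptyset$, integers $n_k\to\infty$ and numbers $t_k\to0$ such that*
$$\|x_{n_k}-y_k\|+\|\xi_{t_k}-y_k\|\to0.$$
*If the sequence is exactly nested, $S$ can be chosen affine.*

*Proof.* Here $T=S$ and $K=F(S)$. Put
$$H_k=\{v:\langle y_k^*,v-y_k\rangle\ge-2\eta_k\},\qquad L_k=H_1\cap\dots\cap H_k.$$
Then $y_k\in L_k$ and $z\in\operatorname{int}L_k$. Hence there is $(c_k,c_k^*)\in M$ with $-c_k^*\in N_{L_k}c_k$, and
$$\sigma\|c_k-y_k\|^2\le\langle c_k^*-y_k^*,c_k-y_k\rangle\le2\eta_k.$$
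In the exactly nested case, use $H_k=\{v:\langle y_k^*,v-y_k\rangle=0\}$ and $c_k=y_k$ instead. In both cases $z\in L_k$, $c_k$ is a zero of $M+N_{L_k}$, and $c_k-y_k\to0$.

For a nonnegative sequence $\omega$ with $\sum\omega_i\le1$, define
$$S_\omega=I-\sum_i\omega_i(I-P_{H_i}).$$
This mapping is nonexpansive and fixes $z$. It is affine in the exactly nested case. The inequality $\langle x-P_{H_i}x,x-z\rangle\ge\|x-P_{H_i}x\|^2$ shows that
$$F(S_\omega)=\bigcap_{\omega_i>0}H_i,\qquad\|S_\omega x-S_{\omega'}x\|\le\|\omega-\omega'\|_{\ell^1}\|x-z\|.$$
Consequently, for fixed $n$ and $t$, the points $x_n(\omega)$ and $\xi_t(\omega)$ generated with $S_\omega$ depend continuously on $\omega\in\ell^1$. For $x_n$ this follows by induction. For $\xi_t$ it follows because the contraction constant is independent of $\omega$.

Set $\omega_1=1/2$. Suppose that $\omega_1,\dots,\omega_k>0$ have been chosen, and put $\omega^k=(\omega_1,\dots,\omega_k,0,\dots)$. By Lemma 2.7(a) and Theorems 3.2 and 3.3, both algorithms for $S_{\omega^k}$ converge to $c_k$. By continuity, there are $n_k\ge k$, $t_k\in(0,1/k)$ and $b_k\in(0,1)$ such that
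$$\|x_{n_k}(\omega)-c_k\|+\|\xi_{t_k}(\omega)-c_k\|<1/k\quad\text{whenever }\|\omega-\omega^k\|_{\ell^1}\le b_k.$$
Put $\omega_{k+1}=2^{-k-1}\min\{b_1,\dots,b_k\}$. The resulting sequence satisfies $\sum\omega_i\le1$ and $\|\omega-\omega^k\|_{\ell^1}\le b_k$ for every $k$. Take $S=S_\omega$. □

**Theorem 3.7.** *Let $B$ be linear and maximal monotone, let $\mu>0$, and let $M=I+\mu B$. Fix any parameters satisfying (C1)–(C3). The following are equivalent:*

- *(a) $I+\mu B$ is sectorial;*
- *(b) the sequence (3.2) converges strongly for every constraint system with $K\cap D(B)\ne\emptyset$ and every $x_0\in C$;*
- *(c) it converges weakly for $x_0=0$ and every such system with $C=H$, $F=0$, $A=0$ and $S$ affine.*

*The same equivalence holds for the net (3.1).*

*Proof.* Theorem 3.5 gives (a)⇒(b), and (b)⇒(c) is trivial. Suppose that $G=I+\mu B$ is not sectorial. By Lemma 3.6, it suffices to construct an exactly nested sequence for which $y_k$ has no weak limit.

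Equip $D=D(B)$ with the norm $|\cdot|$. For $w\in D$, the functional $a(w,\cdot)=\langle Gw,\cdot\rangle$ is continuous on $D$. So is $a(\cdot,w)$, because $|a(u,w)+a(w,u)|\le2|u||w|$.

Let $N$ be the common kernel of finitely many functionals of these two kinds. Then $D=N\oplus E$, with $\dim E<\infty$ and continuous projections. By separate continuity, $a$ is bounded on $E\times D$ and on $D\times E$. It must therefore be unbounded on $N\times N$. If $u',v'\in N$ satisfy $|u'|=|v'|=1$ and $a(u',v')\neq0$, and $\tau>0$, then
$$u=\sqrt\tau\,u',\qquad v=\frac{\sqrt\tau\,v'}{a(u',v')}$$
satisfy $a(u,u)=a(u,v)=\tau$. By unboundedness, $|v|$ can be made arbitrarily small.

Fix $z\in D$ with $|z|=1$. By the preceding paragraph we can choose $u_k,v_k\in D$ successively so that
$$a(u_k,u_k)=a(u_k,v_k)=2+(-1)^k,\qquad|v_k|^2\le2^{-k},$$
and so that $u_k,v_k$ are annihilated by $a(w,\cdot)$ and $a(\cdot,w)$ for every $w\in\{z\}\cup\{u_i,v_i:i<k\}$. Put
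$$f_k=z+v_1+\dots+v_{k-1}+u_k,\qquad E_k=3+(-1)^k+\sum_{i<k}|v_i|^2.$$
Then $a(z,f_j)=1$ for all $j$, and $a(f_k,f_j)=E_k$ for all $j\ge k$.

Define $y_k=z-f_k/E_k$. For $j\ge k$ we have $a(y_k,f_j)=0$, and hence $\langle Gy_k,y_j-z\rangle=0$. It follows that $(y_k,Gy_k)$ is exactly nested. On the other hand,
$$\langle Gz,y_k\rangle=1-1/E_k$$
has different limits along even and odd indices. Thus $y_k$ has no weak limit. □

For nonlinear operators, nested sequences themselves provide the criterion.

**Theorem 3.8.** *Let $M$ be maximal monotone and strongly monotone. Fix parameters satisfying (C1), (C2), $\varepsilon_n=\alpha_n>0$ and $|\alpha_{n+1}-\alpha_n|=o(\alpha_n^{5/2})$, for instance with $\alpha_n=(n+1)^{-1/2}$. The following are equivalent:*

- *(a) $y_k$ converges strongly for every nested sequence $(y_k,y_k^*)$;*
- *(b) the net (3.1) converges strongly for every constraint system with $K\cap D(M)\ne\emptyset$;*
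- *(c) the sequence (3.2) converges strongly for every such system and every $x_0\in C$.*

*Proof.* Lemma 3.6 gives (c)⇒(a).

For the other implications, take $(z,z^*)\in M$ with $z\in K$. Put $y(t)=J_tT\xi_t$ and $y^*(t)=M_tT\xi_t$. By (3.3),
$$t\|y^*(t)\|^2\le2\langle y^*(t),v-y(t)\rangle,\quad\forall v\in K.\tag{3.11}$$
For $v=z$, the right-hand side is at most $2\|z^*\|\|y(t)-z\|-2\sigma\|y(t)-z\|^2$. Hence $y(t)$ is bounded and $\|y^*(t)\|=O(t^{-1/2})$. In particular,
$$\|\xi_t-T\xi_t\|\le\|y(t)-T\xi_t\|=t\|y^*(t)\|\to0.$$
By Lemma 2.3, all weak sequential cluster points of $y(s)$ as $s\to0$ lie in $K$. Thus (3.11) implies
$$\liminf_{s\to0}\langle y^*(t),y(s)-y(t)\rangle\ge0,\quad\forall t>0.\tag{3.12}$$

(a)⇒(b). If $\xi_t$ diverges, then $y(t)$ is not Cauchy. So there is $\delta>0$ with $\limsup_{s\to0}\|y(s)-y(t)\|>\delta$ for every $t$. Using (3.12), choose $t_k\downarrow0$ such that $\|y(t_{k+1})-y(t_k)\|>\delta$ and
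$$\langle y^*(t_k),y(s)-y(t_k)\rangle\ge-1/k\quad\text{for all }s\le t_{k+1}.$$
By (3.11), the sequence $(y(t_k),y^*(t_k))$ is nested. This contradicts (a).

(b)⇒(c). The identity $J_tu=J_s(u+(s-t)M_tu)$ gives $\|J_su-J_tu\|\le|s-t|\|M_tu\|$. Therefore
$$\|\xi_s-\xi_t\|\le\frac{\|\xi_s-\xi_t\|}{1+\sigma s}+|s-t|\|y^*(t)\|.$$
Since $\alpha_{n+1}/\alpha_n\to1$, it follows that
$$\|\xi_{\alpha_{n+1}}-\xi_{\alpha_n}\|=O\big(|\alpha_{n+1}-\alpha_n|\alpha_n^{-3/2}\big)=o(\alpha_n).$$
Consequently,
$$\|x_{n+1}-\xi_{\alpha_{n+1}}\|\le\Big(1-\frac{\sigma\lambda_n\alpha_n}{1+\sigma\alpha_n}\Big)\|x_n-\xi_{\alpha_n}\|+o(\alpha_n),$$
and Lemma 2.4 gives $x_n-\xi_{\alpha_n}\to0$. □

**Example 3.9.** In each case let $\mu=1$, $C=H$, $F=0$ and $A=0$.

(i) *Generalized solutions are needed.* Let $H=L^2(0,1)$ and $B=-d^2/ds^2$ with Dirichlet conditions, so that $V=H_0^1(0,1)$. Let $S$ be the projection onto $K=\{x:x\ge1\text{ a.e. on }[\frac13,\frac23]\}$. Put
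$$x^*(s)=\frac{\sinh\min\{s,\frac13,1-s\}}{\sinh\frac13}.$$
For $v\in K\cap V$ and $h=v-x^*$, integration by parts gives
$$a(x^*,h)=\coth(\tfrac13)\big(h(\tfrac13)+h(\tfrac23)\big)+\int_{1/3}^{2/3}h\ge0.$$
Thus $x^*$ solves (2.5), and Theorem 3.5 applies. Since $x^*$ has corners, it is not in $D(B)$. Any solution of (1.3) would equal $x^*$, so (1.3) has none.

(ii) *Strong positivity alone is insufficient.* On $L^2(\mathbb R)$, the operator $B=I+d/ds$ with domain $H^1(\mathbb R)$ is maximal monotone and satisfies $\langle Bx,x\rangle=\|x\|^2$. Here $|\cdot|=\sqrt2\|\cdot\|$ and $B$ is unbounded, so $I+B$ is not sectorial. By Theorem 3.7, every choice of parameters satisfying (C1)–(C3) fails for some affine constraint meeting $D(B)$.

(iii) *The exponent in Theorem 3.5(ii) cannot be increased.* On $\ell^2$, take $B=\operatorname{diag}(2^j)_{j\ge1}$, $x^*=(2^{-j/2}/j)_{j\ge1}\in V$, $S\equiv x^*$ and $x_0=x^*$. All coordinates of $x^*-x_n$ and $x^*-J_{\alpha_n}x^*$ are nonnegative. For large $n$, the coordinate $j=\lceil\log_2(1/\alpha_n)\rceil$ gives
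$$\|x_{n+1}-Sx_{n+1}\|\ge\frac{\lambda_nx_j^*}2\ge\frac{c\sqrt{\alpha_n}}{\log(1/\alpha_n)}$$
with some $c>0$.

**Remark 3.10.** Theorem 3.3 of [24] is the case of our Theorem 3.3 in which $M=I+\mu B$ is bounded and self-adjoint and (C3′) holds. Under (C3), each step uses one resolvent of $M$ in place of a product with $B$.

Some of the problems treated here can be solved by other algorithms. For sectorial $G$ one can pass to a split fixed point problem in $V$ (cf. [8]). Outer approximation methods [10] minimize $g$ over auxiliary constraint sets at each step. Neither approach decides when (3.1) and (3.2) converge. Sectorial forms play a role analogous to that in Theorem 3.7 in Matolcsi's work on Trotter's product formula [16].

For nonlinear $M$, we do not know whether condition (a) of Theorem 3.8 implies convergence of (3.2) under (C1)–(C3) alone.
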